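# Quasi-optimal Krylov subspace approximation to large scale differential Riccati equations on arbitrarily long time intervals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study projection methods for the differential Riccati equation $\dot X=AX+XA^T+Q-XSX$, $X(0)=X_0$, where $Q$, $X_0$, $S$ are nonnegative and $Q$, $X_0$ have low rank. Galerkin projection onto block Krylov subspaces need not converge uniformly in time and dimension, even for a stable $A$ and $S=I$. We correct the projected equation by two terms which depend on one parameter and require no further products with $A$. For a suitable parameter, the error on any time interval is bounded by the best approximation error from the preceding Krylov subspace, multiplied by the condition number of the equation and a factor given by the norms of the data and the solution. No dissipativity is assumed. For stabilizable and detectable systems the convergence is geometric on all of $[0,\infty)$, with constants that do not involve the dimension. An a posteriori estimate selects the parameter automatically, at the price of a larger constant. Time-uniform norm convergence extends to semigroup generators with admissible boundary control, provided that the low rank factors lie in the domain of the generator.

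## 1. Introduction

The feedback that solves a linear quadratic regulator (LQR) problem on a finite horizon is obtained from a differential Riccati equation (DRE). When the dynamics come from a partial differential equation, this equation is large and has to be reduced. Consider the system

$$\dot x=A^Tx+Bu,\qquad x(0)=x_0, \tag{1.1}$$

with the cost

$$J_t(u)=\int_0^t\big(\|C^Tx(s)\|^2+\|u(s)\|^2\big)\,ds+\|Z^Tx(t)\|^2, \tag{1.2}$$

where $A\in\mathbb R^{n\times n}$, $C\in\mathbb R^{n\times q}$, $Z\in\mathbb R^{n\times p}$ and $p,q\ll n$. The minimal cost is $x_0^TX(t)x_0$, where

$$\dot X=AX+XA^T+CC^T-XSX,\qquad X(0)=ZZ^T,\qquad S=BB^T. \tag{1.3}$$

Koskela and Mena [16] project (1.3) onto the block Krylov subspace $\mathcal K_k$ generated by $A$ and $[Z\ C]$. They prove positivity, a form of monotonicity, and an error bound of order $(t\|A\|)^k/k!$ with a constant that is exponential in $t\|S\|$. For long intervals they use time stepping with rank cuts, guided by a heuristic error estimate. Related projection methods are studied in [5, 12, 15]. For the algebraic equation, the analysis in [19] assumes a dissipative $A$, and [22] gives conditions under which the projected system remains stabilizable.

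Two questions are left open by this work. Can one small projected equation be accurate for all times? And does it deliver the accuracy that the subspace has to offer? For Galerkin projection both answers are negative in general (Proposition 3.1), because the projected system has modes which the original one does not have.

The same obstacle is familiar in the control of partial differential equations. The classical convergence theorems for long horizons assume that the discretized systems are uniformly stabilizable and detectable [3, 10, 17]. Standard discretizations of wave equations can fail to preserve uniform stability [2], and numerical viscosity restores it in particular cases [18]. The survey [20, Section 1.4] notes that the theory is missing for the wave equation with Dirichlet control. The recent error analysis [13] concerns analytic semigroups on bounded intervals.

We answer both questions positively for a corrected projection. Let $V$ be an orthonormal basis matrix of $\mathcal K_k$, let $H=V^TAV$, and let $R=AV-VH$ be the Arnoldi residual. We add $\delta I$ to the constant term of the projected DRE and $\delta^{-1}R^TR$ to its quadratic coefficient. Let $\varepsilon_k$ be the error of the best approximation of $X(\cdot)$ with range in $\mathcal K_k$, and let $\kappa$ be the condition number of (1.3) with respect to its constant term. Our main result (Theorem 4.2 and Corollary 4.3) is that, for $\delta=\|A\|\varepsilon_{k-1}>0$,

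$$\sup_{0\le t<T}\|X(t)-X_k(t)\|\le\kappa\,\big(3\|A\|\varepsilon_{k-1}+\|S\|\varepsilon_k^2\big). \tag{1.4}$$

This is a Céa lemma for the Riccati flow. It holds for every $A$, every $S\ge0$, every $k$ and every $T\le\infty$ with $\kappa<\infty$. It has no smallness condition and no assumption on the projected matrices. We prove a version for any subspace containing the columns of $Z$ and $C$, and show that its factor $\kappa$ cannot be avoided by a method that sees $A$ only through $AV$. The value of $\varepsilon_{k-1}$ need not be known: a computable choice of $\delta$ gives (1.4) with a larger constant, down to a prescribed tolerance.

Several ingredients have predecessors. The closest is the minimax projection method [23], in which the truncation error of a Galerkin filter is treated as an unknown input and enters a small Riccati equation. Our method can also be read as a Ritz method for the dual control problem, an idea used for open-loop controls in [6, 7]. Error bounds for subsolutions restricted to a subspace occur in approximate dynamic programming [8]. We know of no earlier bound of the form (1.4) for Riccati equations.

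Section 2 collects preliminaries. Section 3 presents the method and its structure preserving properties. Sections 4 and 5 contain the a priori and a posteriori analysis. Section 6 treats unbounded operators, with one proof left to the appendix, and Section 7 concludes.

**Notation and definitions.** The Euclidean and spectral norms are denoted by $\|\cdot\|$. The norm and inner product of $L^2(0,t)$ carry the subscript $L^2$. Inequalities between symmetric matrices refer to the Loewner order, and $\operatorname{ran}$ denotes the range. A horizon $T\in(0,\infty]$ is fixed, and $\sup_t$ is taken over $0\le t<T$. We assume exact arithmetic and exact solution of the small equations.

## 2. Preliminaries

### 2.1. The optimality system

The solution of (1.3) exists for all $t\ge0$ and is nonnegative. It increases with the constant term and the initial value, and it decreases with $S$. The rank of $S$ is arbitrary. These facts and the next lemma are standard [1].

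**Lemma 2.1 (Optimality system).** *Let $(x,u)$ minimize $J_t$. The costate $\varphi(s)=X(t-s)x(s)$ satisfies*

$$\dot\varphi=-A\varphi-CC^Tx,\qquad \varphi(t)=ZZ^Tx(t),\qquad u=-B^T\varphi. \tag{2.1}$$

*Any other trajectory $(\tilde x,\tilde u)$ with the same initial state satisfies*

$$J_t(\tilde u)-J_t(u)=\int_0^t\|\tilde u(s)+B^TX(t-s)\tilde x(s)\|^2\,ds. \tag{2.2}$$

### 2.2. The condition number

Put

$$\beta=\sup_t\|X(t)\|,\qquad \kappa=\sup\big\{\|x\|_{L^2}^2:\ t<T,\ \|x_0\|=1,\ x\text{ is optimal for }J_t\big\}.$$

Adding $\delta I$ to $CC^T$ changes the optimal cost by $\delta\|x\|_{L^2}^2$ to first order. Thus $\kappa$ is the absolute condition number of $X(\cdot)$ with respect to the constant term; compare [14].

We also use a constant $\gamma$ such that all trajectories, optimal or not, satisfy

$$\|x\|_{L^2}^2\le\gamma\big(\|x_0\|^2+J_t(u)\big),\qquad t<T. \tag{2.3}$$

Then $\kappa\le\Gamma:=\gamma(1+\beta)$. For $T<\infty$ all these constants are finite.

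### 2.3. Bounds on the half-line

For $T=\infty$ the usual hypotheses are the following.

- **(S)** $\beta<\infty$. This holds if (1.1) is stabilizable, since the cost of a stabilizing feedback bounds $\beta$.
- **(D)** There are $L$, $M\ge1$ and $\omega>0$ such that $A_L=A-CL$ satisfies $\|e^{sA_L}\|\le Me^{-\omega s}$ for $s\ge0$. This is detectability.

**Lemma 2.2.** *Under (D), inequality (2.3) holds for all $t$ with*

$$\gamma=\frac{M^2}{2\omega}+\frac{M^2(\|L\|^2+\|S\|)}{\omega^2}.$$

*If (S) holds as well and $\|x_0\|=1$, the reversed costate $y(s)=\varphi(t-s)$ satisfies*

$$\dot y=A_Ly+Cg,\qquad y(0)=Z\zeta,\qquad y(t)=X(t)x_0, \tag{2.4}$$

*where $\|\zeta\|\le\sqrt\beta$ and $\|g\|_{L^2}\le c_0:=\sqrt\beta+\|L\|\beta\sqrt\kappa$.*

*Proof.* Write (1.1) as $\dot x=A_L^Tx+L^TC^Tx+Bu$. Variation of constants and Young's inequality give

$$\|x\|_{L^2}\le\frac M{\sqrt{2\omega}}\|x_0\|+\frac M\omega\big(\|L\|\,\|C^Tx\|_{L^2}+\|B\|\,\|u\|_{L^2}\big),$$

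and (2.3) follows by the Cauchy–Schwarz inequality.

By (2.1), equation (2.4) holds with $\zeta=Z^Tx(t)$ and $g(s)=C^Tx(t-s)+Ly(s)$. Finally, $\|\zeta\|^2+\|C^Tx\|_{L^2}^2\le\beta$ and $\|y\|_{L^2}\le\beta\sqrt\kappa$. ∎

## 3. A corrected Krylov subspace approximation and its structure preserving properties

### 3.1. Block Krylov subspaces and the Galerkin projection

Let $G=[Z\ C]$ and $\mathcal K_k=\operatorname{ran}[G\ \ AG\ \cdots\ A^{k-1}G]$. Let $P_k$ be the orthogonal projector onto $\mathcal K_k$, with $P_0=0$, and put

$$\varepsilon_k=\sup_t\|(I-P_k)X(t)\|.$$

Every approximation with range in $\mathcal K_k$ has error at least $\varepsilon_k$, and $P_kX(t)$ attains this value.

More generally, let $V$ have orthonormal columns with $\operatorname{ran}G\subset\operatorname{ran}V$. Throughout we write

$$P=VV^T,\quad H=V^TAV,\quad R=AV-VH,\quad S_V=V^TSV,\quad C_V=V^TC,\quad Z_V=V^TZ.$$

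Note that $V^TR=0$. The Galerkin method of [16] solves (1.3) with the data $H,C_V,S_V,Z_V$. The next example shows why we modify it.

**Proposition 3.1.** *Let $n$ be even, $C=e_1$, $Z=0$, $0\le S\le I$, $T=\infty$, and*

$$A=\operatorname{diag}(D,\dots,D)+\frac15\sum_{j=1}^{n/2-1}e_{2j+1}e_{2j}^T,\qquad D=\begin{bmatrix}1&-3\\3&-3\end{bmatrix}.$$

*Then $\|A\|\le6$ and $\|e^{sA}\|\le\sqrt6\,e^{-s/2}$. For every odd $k<n$, the Galerkin approximation from $\mathcal K_k$ has uniform error at least $2-\varepsilon_{k-1}$.*

By Theorem 4.5 below, $\varepsilon_k$ decays geometrically in this example, independently of $n$ and $S$.

*Proof.* We have $\|D\|\le\sqrt{28}$, $(D+I)^2=-5I$ and $\|D+I\|=5$. Hence $\|e^{sD}\|\le\sqrt6e^{-s}$. The coupling term has norm at most $1/5$, so $\|e^{sA}\|\le\sqrt6\,e^{(-1+\sqrt6/5)s}\le\sqrt6\,e^{-s/2}$.

The matrix $A$ is unreduced Hessenberg, so we may take $V=[e_1\ \cdots\ e_k]$. For odd $k$ we have $He_k=e_k$.

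Since $S_V\le I$, the Galerkin solution dominates the solution obtained with $S_V=I$. As $(H,e_1)$ is controllable, the latter converges to a positive definite solution $Y_\infty$ of the algebraic equation. Its inverse $W$ satisfies

$$WH+H^TW+We_1e_1^TW=I.$$

The $(k,k)$ entry gives $2W_{kk}\le1$, and therefore $(Y_\infty)_{kk}\ge1/W_{kk}\ge2$. On the other hand, $X_{kk}(t)\le\varepsilon_{k-1}$ for all $t$. ∎

### 3.2. The method

**Algorithm 1 (Corrected projection).** *Input:* $A,S,Z,C$, the number of steps $k$, and $\delta>0$.

1. Compute $V$, $H$ and $R^TR$ for $\mathcal K_k$ by the block Arnoldi iteration, and form $S_V$, $C_V$, $Z_V$.
2. Solve the small DRE
$$\dot Y=HY+YH^T+C_VC_V^T+\delta I-Y\big(S_V+\delta^{-1}R^TR\big)Y,\qquad Y(0)=Z_VZ_V^T. \tag{3.1}$$
3. Return $X_k(t)=VY(t)V^T$.

By the Arnoldi relation, $R^TR$ vanishes outside its last diagonal block, which equals $H_{k+1,k}^TH_{k+1,k}$. No additional products with $A$ are needed. For a general $V$ we use the same equation (3.1) and write $X_V=VYV^T$.

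### 3.3. Structure preserving properties

Equation (3.1) belongs to a relaxed control problem, in which the state equation is tested only against $\operatorname{ran}V$. We call a pair of square integrable functions $(x,u)$ a *relaxed trajectory* if $\xi=V^Tx$ is absolutely continuous and

$$\dot\xi=(AV)^Tx+V^TBu,\qquad \xi(0)=V^Tx_0. \tag{3.2}$$

Every trajectory of (1.1) is a relaxed trajectory. With $w=x-V\xi$, equation (3.2) reads $\dot\xi=H^T\xi+R^Tw+V^TBu$, so the unresolved part $w$ acts as a second control.

The relaxed cost is $J_t^\delta(x,u)=J_t+\delta\|x\|_{L^2}^2$. Here $J_t$ is given by (1.2), with $Z^Tx(t)$ understood as $Z_V^T\xi(t)$.

**Lemma 3.2.** *Every relaxed trajectory satisfies*

$$J_t^\delta(x,u)=x_0^TX_V(t)x_0+\int_0^t\Big(\|u+B^TVY\xi\|^2+\delta^{-1}\|\delta w+RY\xi\|^2\Big)ds, \tag{3.3}$$

*where $Y=Y(t-s)$ in the integrand. In particular, $x_0^TX_V(t)x_0$ is the minimum of $J_t^\delta$ over relaxed trajectories.*

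*Proof.* By (3.1), (3.2) and $C^Tx=C_V^T\xi$,

$$\frac d{ds}\,\xi^TY(t-s)\xi=-\|C^Tx\|^2-\delta\|\xi\|^2+\|B^TVY\xi\|^2+\delta^{-1}\|RY\xi\|^2+2u^TB^TVY\xi+2w^TRY\xi.$$

Complete the two squares, use $\|x\|^2=\|\xi\|^2+\|w\|^2$, and integrate. Both squares vanish for $u=-B^TVY\xi$ and $w=-\delta^{-1}RY\xi$. This choice is allowed because $V^TR=0$. ∎

**Theorem 3.3 (Positivity and monotonicity).** *The approximation $X_V(t)$ exists for all $t$ and is nonnegative. For fixed $V$ it increases with $CC^T$, $ZZ^T$ and $\delta$, and decreases with $S$. For fixed $\delta$ it increases with the subspace $\operatorname{ran}V$. Moreover, for $t<T$,*

$$X_V(t)\le X(t)+\kappa\delta I,\qquad I+X_V(t)\le(1+\gamma\delta)\big(I+X(t)\big). \tag{3.4}$$

*Proof.* Equation (3.1) is a DRE with nonnegative data, which gives existence and positivity. Monotonicity in $CC^T$, $ZZ^T$ and $S$ follows in the same way.

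The relaxed cost increases with $\delta$, and enlarging the subspace adds constraints to the relaxed problem. For (3.4), insert the optimal trajectory of (1.1) into $J_t^\delta$. Then use the definition of $\kappa$ for the first bound and (2.3) for the second. ∎

Under (S) and (D), the small solutions are therefore bounded on $[0,\infty)$ by $\beta+\kappa\delta$, whatever the subspace. The blow-up that can affect the Galerkin projection is excluded.

## 4. A priori error analysis

### 4.1. Quasi-optimality

The upper bound (3.4) came from approximating the optimal state. The lower bound comes from approximating the costate.

**Lemma 4.1.** *Let $(x,u)$ minimize $J_t$, with costate $\varphi$. Let $\psi\in H^1(0,t)$ take values in $\operatorname{ran}V$ and satisfy $\psi(t)=\varphi(t)$. Put $e=\varphi-\psi$ and $f=\dot e+Ae$. Then*

$$x_0^T\big(X(t)-X_V(t)\big)x_0\le2\|x\|_{L^2}\|f\|_{L^2}+\delta^{-1}\|f\|_{L^2}^2+\|B^Te\|_{L^2}^2.$$

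*Proof.* By (2.1), $\dot\psi+A\psi=-CC^Tx-f$. Let $(\tilde x,\tilde u)$ be a relaxed trajectory. Since $\psi$ takes values in $\operatorname{ran}V$, equation (3.2) gives

$$\frac d{ds}\,\tilde x^T\psi=\tilde x^T(\dot\psi+A\psi)+\tilde u^TB^T\psi.$$

Integration yields

$$x_0^T\psi(0)=\big(Z^T\tilde x(t)\big)^TZ^Tx(t)+\langle C^T\tilde x,C^Tx\rangle_{L^2}+\langle\tilde x,f\rangle_{L^2}-\langle\tilde u,B^T\psi\rangle_{L^2}. \tag{4.1}$$

Put $m=\|Z^Tx(t)\|^2+\|C^Tx\|_{L^2}^2$. Applying $2ab\le a^2+b^2$ to each term of (4.1), with weight $\delta$ in the third, we get

$$2x_0^T\psi(0)\le J_t^\delta(\tilde x,\tilde u)+m+\delta^{-1}\|f\|_{L^2}^2+\|B^T\psi\|_{L^2}^2.$$

We may also take $(\tilde x,\tilde u)=(x,u)$ in (4.1), which gives

$$x_0^T\psi(0)=m+\langle x,f\rangle_{L^2}-\langle u,B^T\psi\rangle_{L^2}.$$

Eliminating $x_0^T\psi(0)$ and using $J_t(u)=m+\|u\|_{L^2}^2$, we obtain

$$J_t^\delta(\tilde x,\tilde u)\ge J_t(u)-\|u+B^T\psi\|_{L^2}^2+2\langle x,f\rangle_{L^2}-\delta^{-1}\|f\|_{L^2}^2.$$

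Here $u+B^T\psi=-B^Te$. Minimizing over $(\tilde x,\tilde u)$ and using Lemma 3.2 proves the claim. ∎

Define

$$\sigma=\sup_t\|(PA-AP)X(t)\|,\qquad \tau=\sup_t\|B^T(I-P)X(t)\|.$$

Since $PA-AP=A(I-P)-(I-P)A$, both quantities are controlled by the errors of best approximation of $X(t)$ and $AX(t)$ from $\operatorname{ran}V$.

**Theorem 4.2 (Main theorem).** *Let $\operatorname{ran}G\subset\operatorname{ran}V$ and $\kappa<\infty$. For every $\delta>0$ and $t<T$,*

$$-\kappa\delta I\le X(t)-X_V(t)\le\kappa\Big(2\sigma+\frac{\sigma^2}\delta+\tau^2\Big)I. \tag{4.2}$$

*In particular, if $\delta\ge\sigma$, then*

$$\sup_t\|X(t)-X_V(t)\|\le\kappa\max\{\delta,\ 3\sigma+\tau^2\}.$$

*Proof.* The left inequality is (3.4). For the right one, let $\|x_0\|=1$ and apply Lemma 4.1 with $\psi=P\varphi$. The end condition holds because $\varphi(t)\in\operatorname{ran}Z$.

As $(I-P)C=0$, we have $\dot e=-(I-P)A\varphi$. Therefore

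$$f(s)=(PA-AP)X(t-s)x(s),\qquad B^Te(s)=B^T(I-P)X(t-s)x(s).$$

It follows that $\|f\|_{L^2}\le\sigma\sqrt\kappa$ and $\|B^Te\|_{L^2}\le\tau\sqrt\kappa$. Since $\|x\|_{L^2}\le\sqrt\kappa$, the lemma gives (4.2). ∎

**Corollary 4.3 (Krylov subspaces).** *For Algorithm 1 we have $\sigma\le\|A\|\varepsilon_{k-1}$ and $\tau^2\le\|S\|\varepsilon_k^2$. Hence, if $\kappa<\infty$ and $\delta\ge\|A\|\varepsilon_{k-1}$,*

$$\sup_t\|X(t)-X_k(t)\|\le\kappa\max\big\{\delta,\ 3\|A\|\varepsilon_{k-1}+\|S\|\varepsilon_k^2\big\}.$$

*Proof.* Since $A\mathcal K_{k-1}\subset\mathcal K_k$,

$$P_kA-AP_k=P_kA(I-P_k)-(I-P_k)A(P_k-P_{k-1}).$$

The two terms have orthogonal ranges. For every vector $v$ we thus have

$$\|(P_kA-AP_k)v\|^2\le\|A\|^2\big(\|(I-P_k)v\|^2+\|(P_k-P_{k-1})v\|^2\big)=\|A\|^2\|(I-P_{k-1})v\|^2.$$

This bounds $\sigma$. The bound for $\tau$ is immediate. ∎

For the algebraic equation, the comparison can be made within the same subspace, and this subspace need not be a Krylov subspace.

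**Corollary 4.4 (Algebraic equation).** *Let (1.1) be stabilizable, let (D) hold, and let $\operatorname{ran}C\subset\operatorname{ran}V$. Let $X_\infty$ be the stabilizing stationary solution of (1.3), and put*

$$F=A-X_\infty S,\quad a=\|A\|+\|F\|,\quad \varepsilon=\|(I-P)X_\infty\|,\quad \kappa_\infty=\Big\|\int_0^\infty e^{sF}e^{sF^T}ds\Big\|.$$

*For every $\delta>0$, equation (3.1) has a stabilizing stationary solution $Y_\infty$. If $\delta\ge a\varepsilon$, then*

$$\|X_\infty-VY_\infty V^T\|\le\kappa_\infty\max\{\delta,\ 3a\varepsilon+\|S\|\varepsilon^2\}.$$

*Proof.* Take $Z=0$. Then $Y(t)$ increases with $t$ and is bounded by (3.4), so it tends to a nonnegative stationary solution. This solution is stabilizing because the constant term of (3.1) is positive definite.

The optimal trajectories of the original and the relaxed problem now decay exponentially. Hence the proofs of Lemmas 3.2 and 4.1 and of Theorem 4.2 apply on $(0,\infty)$, with the constant matrices $X_\infty$ and $Y_\infty$ and no terminal terms. Finally, the algebraic equation gives $(I-P)AX_\infty=-(I-P)X_\infty F^T$. Therefore $\|(PA-AP)X_\infty\|\le a\varepsilon$. ∎

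### 4.2. Geometric convergence for all times

The subspace $\mathcal K_k$ does not change when $A$ is replaced by $A-CL$. We can therefore estimate $\varepsilon_k$ as if $A$ were stable. The matrix $L$ is used only in the analysis.

**Theorem 4.5.** *Assume (S) and (D), and put*

$$\alpha=\|A_L\|+\omega,\qquad \theta_k=\exp\Big(-\frac{\omega k}{e^2\alpha}\Big),\qquad c_1=M\Big(\|Z\|\sqrt\beta+\frac{\|C\|c_0}{\sqrt\omega}\Big).$$

*Then $\varepsilon_k\le c_1\theta_k$. For $T<\infty$ we also have $\varepsilon_k\le c_1(\alpha T)^k/k!$. Algorithm 1 with $\delta=\theta_k$ satisfies*

$$\sup_t\|X(t)-X_k(t)\|\le c\,\theta_k,$$

*where $c$ depends only on $M$, $\omega$, $\beta$ and the norms of $A,S,C,Z,L$.*

*Proof.* We have $A_L\mathcal K_j\subset\mathcal K_{j+1}$. Hence the Taylor polynomial of degree $k-1$ of $e^{s(A_L+\omega I)}$ maps $\operatorname{ran}G$ into $\mathcal K_k$. Since $\|e^{s(A_L+\omega I)}\|\le M$, the integral form of the remainder gives, for $v\in\operatorname{ran}G$,

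$$\|(I-P_k)e^{sA_L}v\|\le d(s)\|v\|,\qquad d(s)=Me^{-\omega s}\min\Big\{1,\frac{(\alpha s)^k}{k!}\Big\}.$$

For $s\le k/(e^2\alpha)$, the minimum is at most $e^{-k}\le\theta_k$. For larger $s$ we have $e^{-\omega s}\le\theta_k$. Splitting the half-line at this point shows that

$$\sup_sd(s)\le M\theta_k,\qquad \|d\|_{L^2(0,\infty)}\le M\theta_k/\sqrt\omega.$$

On $[0,T]$ the same bounds hold with $(\alpha T)^k/k!$ in place of $\theta_k$.

By (2.4),

$$X(t)x_0=e^{tA_L}Z\zeta+\int_0^te^{(t-s)A_L}Cg(s)\,ds.$$

Applying $I-P_k$ and the Cauchy–Schwarz inequality gives both bounds for $\varepsilon_k$. The last assertion follows from (4.2), Corollary 4.3, $\theta_{k-1}\le e\theta_k$ and $\kappa\le\Gamma$. ∎

Thus $O\big((\alpha/\omega)\log(1/\mathrm{tol})\big)$ block Arnoldi steps suffice for the whole half-line.

### 4.3. Sharpness

**Proposition 4.6.** *Let $T=\infty$, $C=e_1$, $Z=0$ and $S=0$.*

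*(a) There are pairs of stable $2\times2$ matrices $A$ with the same product $AV$, $V=e_1$, and with arbitrarily large $\kappa$, such that any approximation computed from $AV$ has error at least $\kappa\sigma/7$ for one of the two matrices.*

*(b) Let $N$ be the lower shift matrix, let $a,\omega>0$, and let $A=-(a+\omega)I+aN$. Then $\|e^{sA}\|\le e^{-\omega s}$, $\|A\|\le2a+\omega$, and*

$$\varepsilon_k\ge\frac{e^{-2\omega k/a}}{4(a+\omega)\sqrt k},\qquad 1\le k<n.$$

By (a), the bound of Theorem 4.2 is optimal up to an absolute factor. By (b), the exponent in Theorem 4.5 has the right order for $\omega\le a$. In particular, superlinear convergence cannot hold uniformly in both time and dimension.

*Proof.* (a) Fix $0<\omega<1$, let $h\downarrow0$, and take

$$A_\pm=\begin{bmatrix}-\omega&\pm1\\h&-1\end{bmatrix}.$$

The stationary Lyapunov equation gives

$$X_{22}=hX_{12},\qquad X_{12}=\frac{hX_{11}}{1+\omega\mp h},\qquad X_{11}=\frac1{2\omega}\pm\frac h{2\omega^2(1+\omega)}+O(h^2).$$

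The approximation is the same for both signs. For one of them its error is therefore at least $h/(4\omega^2)+O(h^2)$.

Next, $PA_\pm-A_\pm P=\left[\begin{smallmatrix}0&\pm1\\-h&0\end{smallmatrix}\right]$ and $0\le X(t)\le X(\infty)$. Hence

$$\sigma\le\sqrt{X_{11}X_{22}}+hX_{11}+O(h^2)\le h/\omega+O(h^2).$$

Finally, $\kappa=\|\int_0^\infty e^{sA}e^{sA^T}ds\|$. At $h=0$ this matrix has first diagonal entry at least $1/(2\omega)$, and trace

$$\frac1{2\omega}+\frac1{2\omega(1+\omega)}+\frac12\le\frac3{2\omega}.$$

The ratio of the error to $\kappa\sigma$ is thus at least $1/6-o(1)$. Taking $\omega$ small makes $\kappa$ large.

(b) The two norm bounds follow from $\|N\|\le1$. We have $\mathcal K_k=\operatorname{span}\{e_1,\dots,e_k\}$, so

$$\varepsilon_k\ge X_{k+1,k+1}(\infty)=\int_0^\infty e^{-2(a+\omega)s}\frac{(as)^{2k}}{k!^2}\,ds=\binom{2k}k\frac{a^{2k}}{(2a+2\omega)^{2k+1}}.$$

Now use $\binom{2k}k\ge4^k/(2\sqrt k)$ and $1+\omega/a\le e^{\omega/a}$. ∎

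## 5. A posteriori error estimation

### 5.1. A reliable estimate

Define

$$\rho=\delta^{-1}\sup_t\|RY(t)\|^2,\qquad \operatorname{est}(\delta)=\max\{\delta,\rho\}.$$

These quantities involve only small matrices. In Algorithm 1, $\|RY\|$ is the norm of $H_{k+1,k}$ times the last block row of $Y$.

Let $u_V(s)=-B^TX_V(t-s)x(s)$ be the computed feedback, applied to the full system (1.1).

**Theorem 5.1.** *If $\beta,\gamma<\infty$, then for $t<T$*

$$(1-\gamma\rho)\big(I+X(t)\big)\le I+X_V(t)\le(1+\gamma\delta)\big(I+X(t)\big).$$

*Consequently, $\sup_t\|X(t)-X_V(t)\|\le\Gamma\operatorname{est}(\delta)$.*

*Proof.* The right inequality is (3.4). The left one is trivial if $\gamma\rho\ge1$, so let $\gamma\rho<1$.

Apply (3.3) to the closed-loop trajectory generated by $u_V$. The first square vanishes. For the second, the Cauchy–Schwarz inequality gives

$$\|\delta w+RY\xi\|^2\le(\delta^2+\|RY\|^2)\|x\|^2.$$

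Subtracting $\delta\|x\|_{L^2}^2$ from both sides of (3.3) and using (2.3), we find

$$J_t(u_V)\le x_0^TX_V(t)x_0+\rho\|x\|_{L^2}^2\le x_0^TX_V(t)x_0+\gamma\rho\big(\|x_0\|^2+J_t(u_V)\big).$$

This rearranges to

$$(1-\gamma\rho)\big(\|x_0\|^2+J_t(u_V)\big)\le x_0^T\big(I+X_V(t)\big)x_0.$$

Since $J_t(u_V)\ge x_0^TX(t)x_0$, the left inequality follows. ∎

### 5.2. Automatic choice of the parameter

Fix a smallest value $\delta_0>0$ of interest. Choose $\delta$ to minimize $\operatorname{est}$ over $\delta_0,2\delta_0,4\delta_0,\dots$. The search is finite, because $\operatorname{est}(\delta)\ge\delta$. It reuses the same basis and requires none of the constants of Section 2.

**Theorem 5.2.** *Let $\beta,\gamma<\infty$. With this choice of $\delta$,*

$$\Gamma^{-1}\sup_t\|X(t)-X_V(t)\|\le\operatorname{est}(\delta)\le2\big(1+\kappa\|A\|\big)^2\max\{\delta_0,\ 3\sigma+\tau^2\}.$$

*For Algorithm 1, $3\sigma+\tau^2\le(3\|A\|+\beta\|S\|)\,\varepsilon_{k-1}$.*

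*Proof.* The left inequality is Theorem 5.1. Put $\bar\delta=\max\{\delta_0,3\sigma+\tau^2\}$, and let $\delta'\in[\bar\delta,2\bar\delta]$ be a grid value.

For the parameter $\delta'$, Theorem 4.2 gives $\|X-X_V\|\le\kappa\delta'$. Moreover,

$$RYV^T=(I-P)APX_V,\qquad (I-P)AP=-(I-P)(PA-AP).$$

Hence

$$\|RY\|\le\sigma+\|A\|\kappa\delta'\le(1+\kappa\|A\|)\,\delta'.$$

Thus $\operatorname{est}(\delta')\le(1+\kappa\|A\|)^2\delta'$, and the minimizer does at least as well. The last assertion follows from Corollary 4.3 and $\varepsilon_k\le\min\{\beta,\varepsilon_{k-1}\}$. ∎

Down to the level $\delta_0$, the estimate at step $k$ therefore lies between constant multiples of the true errors at steps $k$ and $k-1$.

The loss of performance of the feedback is quadratic in the error.

**Proposition 5.3.** *Let $\beta,\gamma<\infty$ and $E=\sup_t\|X(t)-X_V(t)\|$. If $\gamma\|S\|E^2\le1/2$, then for all $t<T$*

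$$J_t(u_V)-x_0^TX(t)x_0\le2\Gamma\|S\|E^2\|x_0\|^2.$$

*Proof.* Denote the left side by $\Delta$. By (2.2) and (2.3),

$$\Delta\le\|S\|E^2\|x\|_{L^2}^2\le\gamma\|S\|E^2\big((1+\beta)\|x_0\|^2+\Delta\big).$$

Absorb the last term into the left side. ∎

## 6. Unbounded operators and boundary control

### 6.1. The setting

Let $A$ generate a strongly continuous semigroup on a real Hilbert space $\mathcal H$, and give $D(A)$ its graph norm. Transposes are now adjoints. Let $B^*:D(A)\to U$ be bounded, where $U$ is a Hilbert space, and assume that it is admissible:

$$\int_0^1\|B^*e^{sA}v\|^2ds\le c\|v\|^2,\qquad v\in D(A).$$

This includes boundary control of hyperbolic equations. For $x_0\in\mathcal H$ and $u\in L^2$ there is a unique continuous $x$ with $x(0)=x_0$ and

$$\frac d{ds}\langle x,v\rangle=\langle x,Av\rangle+\langle u,B^*v\rangle,\qquad v\in D(A),$$

and it depends continuously on the data [21, Chapter 4]. We define $X(t)$ by the minimum of $J_t$.

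We assume that $C$ and $Z$ have finite rank, that $V$ has finitely many columns, and that $\operatorname{ran}G\subset\operatorname{ran}V\subset D(A)$. Equation (3.1) then makes sense, with $S_V=(B^*V)^*(B^*V)$.

We check that the tools of Section 2 remain available. Piecewise linear interpolation of the test function shows that

$$\langle x(t),\psi(t)\rangle-\langle x_0,\psi(0)\rangle=\langle x,\dot\psi+A\psi\rangle_{L^2}+\langle u,B^*\psi\rangle_{L^2} \tag{6.1}$$

for $\psi\in C^1([0,t];\mathcal H)\cap C([0,t];D(A))$. The solution $\varphi$ of the final value problem in (2.1) has this regularity, because $\operatorname{ran}G\subset D(A)$. By (6.1), the first variation of $J_t$ gives $u=-B^*\varphi$, and polarization gives $\varphi(0)=X(t)x_0$. Bellman's principle then gives $\varphi(s)=X(t-s)x(s)$.

Now assume (D) with a bounded $L$. Admissibility implies that $B^*(z-A)^{-1}$ is bounded on some half-plane $\operatorname{Re}z\ge z_0$ [21, Section 4.3]. The identity

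$$B^*(z-A_L)^{-1}=B^*(z+z_0-A)^{-1}\big[I+(z_0-CL)(z-A_L)^{-1}\big]$$

shows that $b=\sup_{\operatorname{Re}z\ge0}\|B^*(z-A_L)^{-1}\|$ is finite.

Let $d\in H^1(0,t;\mathcal H)\cap C([0,t];D(A))$ solve $\dot d=A_Ld+f$, $d(0)=0$. Variation of constants and Plancherel's theorem give

$$\|d(t)\|\le\frac M{\sqrt{2\omega}}\|f\|_{L^2},\qquad \|d\|_{L^2}\le\frac M\omega\|f\|_{L^2},\qquad \|B^*d\|_{L^2}\le b\|f\|_{L^2}. \tag{6.2}$$

Insert $\psi(s)=d(t-s)$ into (6.1), with $f$ smooth and $D(A)$-valued. By duality we obtain Lemma 2.2, with $b^2$ in place of $M^2\|S\|/\omega^2$.

Lemmas 3.2 and 4.1 and Theorems 3.3 and 5.1 now hold with the same proofs. In Theorem 5.1 the feedback is a bounded operator, so the closed loop is well posed by a contraction argument on short intervals.

### 6.2. Norm convergence on the half-line

**Theorem 6.1.** *In the setting of Section 6.1, assume (S) and (D), and let $T=\infty$. Let $V_k$ be a sequence of bases as above.*

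*(a) Suppose that the graph distance from $v$ to $\operatorname{ran}V_k$ tends to zero for every $v\in D(A)$. Then there are numbers $\vartheta_k\to0$, independent of $B$ and $\delta$, such that*

$$\sup_{t\ge0}\|X(t)-X_{V_k}(t)\|\le c\,\big(\delta+\vartheta_k^2/\delta\big),\qquad 0<\delta\le1. \tag{6.3}$$

*(b) Suppose instead that $\operatorname{ran}G\subset D(A^m)$ with $m\ge2$, and that $V_k$ is a basis of the rational Krylov subspace*

$$\operatorname{ran}\big[G\ \ (\nu-A)^{-1}G\ \cdots\ (\nu-A)^{-(k-1)}G\big],$$

*where $\nu>0$ lies in the resolvent set of $A$. Then (6.3) holds with $\vartheta_k=k^{-(2m-3)/4}$. In particular, $\delta=\vartheta_k$ gives the error $O(k^{-(2m-3)/4})$.*

*The constant $c$ is independent of $k$ and $\delta$.*

The proof is in the appendix. Neither analyticity of the semigroup nor any stability of the projected matrices is needed. Part (b) concerns the single repeated pole used in the experiments of [16]. Algebraic rates of this type for linear problems are due to Grimm [11].

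### 6.3. The energy cost

If the cost contains the energy of the state, the term $\delta I$ is part of the problem and no parameter has to be chosen. Let $X^E(t)$, $0\le t\le\infty$, be defined by the minimum of $\int_0^t(\|x\|^2+\|u\|^2)\,ds$.

**Proposition 6.2.** *Let $B$ be admissible and suppose that $X^E(\infty)$ is bounded. Let the subspaces $\operatorname{ran}V_k$ be nested, with union dense in $D(A)$. Let $X_{V_k}$ be given by (3.1) with $C=0$, $Z=0$, $\delta=1$, and define $X_{V_k}(\infty)$ as the limit in $t$. Then $X_{V_k}(t)\le X_{V_{k+1}}(t)\le X^E(t)$, and for every $x_0$*

$$\sup_{0\le t\le\infty}\|X^E(t)x_0-X_{V_k}(t)x_0\|\to0.$$

*Proof.* The inequalities follow from Lemma 3.2. Let $j_k(t)$ and $j(t)$ be the quadratic forms of $X_{V_k}(t)$ and $X^E(t)$ at $x_0$.

Fix $t<\infty$. The relaxed minimizers are bounded in $L^2\times L^2$, so a subsequence converges weakly to some $(x,u)$. The limit satisfies the time-integrated state equation for all $v$ in the union of the subspaces, and by density for all $v\in D(A)$. The primitive of the difference between $x$ and the trajectory of $u$ is a continuous solution with zero data, so it vanishes. Thus $(x,u)$ is a trajectory, and weak lower semicontinuity gives $j_k(t)\to j(t)$.

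The same compactness argument, applied to the exact minimizers as $t\to\infty$, shows that $j(t)\to j(\infty)$. Since $j_k(\infty)\ge j_k(t)$, also $j_k(\infty)\to j(\infty)$. Extending optimal controls by zero shows that $j$ is continuous at finite $t$.

The nondecreasing functions $j_k$ thus converge pointwise to a continuous function on $[0,\infty]$, and hence uniformly. Finally, $\|\Delta x_0\|^2\le\|\Delta\|\langle\Delta x_0,x_0\rangle$ for $\Delta=X^E(t)-X_{V_k}(t)\ge0$. ∎

The hypotheses hold for the wave equation on a smooth bounded domain, in the state space $L^2\times H^{-1}$, with Dirichlet control under the geometric control condition. That system is admissible and exactly controllable [4, 21]. This gives convergent approximations of the Riccati operators in the case singled out in [20]. We make no claim about convergence of the feedback gains in this case.

## 7. Conclusions and Outlook

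Two correction terms turn Krylov projection of the DRE into a quasi-optimal method. With the a priori choice of the parameter, the constant is proportional to the condition number of the equation, and this dependence is necessary. For stabilizable and detectable systems, one small Riccati equation approximates the solution for all times, at a geometric rate of optimal order.

Some questions remain. The automatic parameter choice loses an additional factor $(1+\kappa\|A\|)^2$, and we have justified it only for bounded $A$. The exponent in Theorem 6.1(b) is not claimed to be sharp. Finally, (3.1) becomes stiff as $\delta\to0$. We have not analysed rounding errors or carried out numerical experiments, and both are needed before the method can be recommended for very small tolerances.

## Appendix A. An auxiliary lemma and the proof of Theorem 6.1

The lemma reduces the Riccati problem to the approximation of the single function $e^{sA_L}G$. A hat denotes the Laplace transform.

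**Lemma A.1.** *Assume (S) and (D). Let $\Phi$ be a locally $H^1$ function on $[0,\infty)$ whose values are maps from $\mathbb R^{p+q}$ into $\operatorname{ran}V$. Suppose that $\Phi(0)=G$ and that $\mathcal D=A_L\Phi-\dot\Phi$ lies in $L^1\cap L^2$. Put*

$$\vartheta=\|\mathcal D\|_{L^2(0,\infty)}+\sup_{r\in\mathbb R}\|\widehat{\mathcal D}(ir)\|.$$

*Then $\sup_{t\ge0}\|X(t)-X_V(t)\|\le c(\delta+\vartheta^2/\delta)$ for $0<\delta\le1$, with $c$ independent of $V$, $\Phi$ and $\delta$.*

*Proof.* Let $\|x_0\|=1$, and take $y,\zeta,g$ from (2.4). Define

$$y_V(s)=\Phi(s)\begin{bmatrix}\zeta\\0\end{bmatrix}+\int_0^s\Phi(s-r)\begin{bmatrix}0\\g(r)\end{bmatrix}dr.$$

Define $f_0$ by the same formula with $\mathcal D$ in place of $\Phi$. By Plancherel's theorem, $\|f_0\|_{L^2}\le(\sqrt\beta+c_0)\vartheta$.

Differentiation gives $\dot y_V=A_Ly_V+Cg-f_0$ and $y_V(0)=Z\zeta$. Hence $d=y-y_V$ solves $\dot d=A_Ld+f_0$, $d(0)=0$. By (6.2), both $B^*d$ and $\dot d-Ad=f_0-CLd$ have $L^2$ norm at most $c\vartheta$.

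Lemma 4.1 with $\psi(s)=y_V(t-s)$ now gives

$$X(t)-X_V(t)\le c\,(\vartheta+\vartheta^2/\delta+\vartheta^2)I.$$

Combine this with (3.4), $2\vartheta\le\delta+\vartheta^2/\delta$ and $\delta\le1$. ∎

### Proof of Theorem 6.1

**(a)** The function $\Phi_*(s)=e^{sA_L}G$ has zero defect $\mathcal D$. It is continuous in $D(A)$, continuously differentiable in $\mathcal H$, and decays exponentially in the graph norm.

Multiply $\Phi_*$ by a smooth cutoff that equals one on a long initial interval, and interpolate the product piecewise linearly on a fine grid. The defect of the interpolant can be made arbitrarily small in $L^1\cap L^2$.

The interpolant has finitely many nonzero nodal values, and the first one is $G$. Replace the others by their best graph norm approximations from $\operatorname{ran}V_k$. The resulting change of the defect tends to zero in $L^1\cap L^2$ as $k\to\infty$. Hence the infimum $\vartheta_k$ of $\vartheta$ over all functions $\Phi$ allowed for $V_k$ tends to zero. It does not involve $B$ or $\delta$, and Lemma A.1 gives (6.3).

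**(b)** If $v=(\nu-A_L)^{-1}v'$, then $v=(\nu-A)^{-1}(v'-CLv)$. By induction, the columns of $(\nu-A_L)^{-j}G$ lie in $\operatorname{ran}V_k$ for $j<k$. Since $\operatorname{ran}C\subset D(A^m)$, we also have $D(A_L^m)=D(A^m)$.

We use the rational interpolation of the resolvent familiar from the analysis of the ADI method [9]. Put

$$\pi(\lambda)=\frac{(\nu+\lambda)^k}{(\nu-\lambda)^{k-1}},\qquad \widehat\Phi(z)=(z-A_L)^{-1}\Big(I-\frac{\pi(A_L)}{\pi(z)}\Big)G.$$

The function $\pi$ is a polynomial of degree one plus a combination of $(\nu-\lambda)^{-j}$, $1\le j<k$. Forming divided differences term by term gives

$$\frac{\pi(z)-\pi(\lambda)}{(z-\lambda)\,\pi(z)}=\sum_{j=0}^{k-1}a_j(z)(\nu-\lambda)^{-j}.$$

Here the $a_j$ are rational, with poles only at $z=-\nu$. As $z\to\infty$, we have $za_0(z)\to1$ and $za_j(z)\to0$ for $j\ge1$.

Thus $\Phi(s)$ is $e^{-\nu s}$ times a polynomial whose coefficients map into $\operatorname{ran}V_k$, and $\Phi(0)=G$. Its defect satisfies $\widehat{\mathcal D}(z)=\pi(A_L)G/\pi(z)$. Since $|\pi(ir)|=|\nu-ir|$,

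$$\vartheta\le\big((2\nu)^{-1/2}+\nu^{-1}\big)\,\|\pi(A_L)G\|.$$

It remains to bound the last norm. Write $\pi(A_L)G=F_k(A_L)(\nu-A_L)^mG$, where

$$F_k(\lambda)=\Big(\frac{\nu+\lambda}{\nu-\lambda}\Big)^k(\nu-\lambda)^{-(m-1)}.$$

As $m\ge2$, the function $F_k$ is a combination of negative powers of $\nu-\lambda$. Therefore $F_k(\lambda)=\int_0^\infty h(s)e^{s\lambda}ds$, where $h$ is a polynomial times $e^{-\nu s}$. The same formula holds with $A_L$ in place of $\lambda$. By (D), the Cauchy–Schwarz inequality and Plancherel's theorem,

$$\|F_k(A_L)\|^2\le\frac{M^2}\omega\int_0^\infty|h(s)|^2e^{-\omega s}ds\le\frac{M^2}\omega\int_{\mathbb R}\big|F_k(-\omega/2+ir)\big|^2dr.$$

On this line put $\chi(r)=|\nu-\lambda|^2=(\nu+\omega/2)^2+r^2$. Then $|\nu+\lambda|^2=\chi-2\nu\omega$, and so

$$|F_k|^2\le e^{-2k\nu\omega/\chi}\,\chi^{-(m-1)}.$$

Maximizing over $\chi>0$ bounds the right side by $ck^{-(m-1)}$, and we use this bound for $|r|\le\sqrt k$. For $|r|>\sqrt k$ we use the bound $|r|^{-2(m-1)}$. Both parts of the integral are $O(k^{3/2-m})$. Hence $\vartheta\le ck^{-(2m-3)/4}$, and Lemma A.1 completes the proof. ∎
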